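# A Short Proof of First-Order Dominance for Lower Confidence Bands on the Optimal Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ponomarev and Semenova (2024) showed that a suboptimal policy can outperform the first-best policy as a basis for inference on the optimal welfare. It can give a smaller mean squared error, and a lower confidence band (LCB) that is higher on average by an amount of order $N^{-1/2}$. This note proves their theorem by a symmetry argument. The data-generating process is chosen so that the oracle estimator is distributed exactly as a multiple of its competitor. Both comparisons then reduce to elementary moment bounds for a single policy. The proof uses no asymptotic approximation or concentration inequality, and it holds for every $N\ge2$. It also covers the levels $\alpha\ge1/2$, which the original statement includes but the original argument does not reach.

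**Keywords:** policy learning, optimal welfare, lower confidence band, first-order dominance, symmetry

## 1 Introduction

A researcher who knew the first-best treatment policy could report an LCB for the optimal welfare by estimating the welfare of that policy. When the policy is unique, this oracle attains the efficiency bound (Luedtke and van der Laan, 2016). Theorem 1 of Ponomarev and Semenova (2024), henceforth PS, states that the oracle can nevertheless lose to a researcher who evaluates the policy of treating everyone. A related trade-off between welfare and precision motivates the policy choice rules of Chernozhukov, Lee, Rosen, and Sun (2025).

PS approximate the risk of each estimator separately and then control the approximation errors. Their six lemmas (A.3–A.8) use efficiency bounds, consistency of the variance estimators, two inverse binomial moments, and a Chernoff bound. For one choice of parameters, they obtain the mean squared error ranking for $N\ge1{,}745$. A later version (Ponomarev and Semenova, 2025, Proposition 1) reports the same cutoff and replaces the expected difference of the bands by its first-order approximation. I prove the 2024 statement, with the exact expectation and the same estimators.

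This note avoids approximating either risk. If exchanging the treatment arms multiplies the outcome by $\lambda$, then it multiplies the estimator by $\lambda$ and its standard error by $|\lambda|$. Taking $\lambda=2$ gives the conclusion that the argument of PS reaches, namely dominance with a binary covariate for $\alpha<1/2$. Taking $\lambda=-1$ gives the theorem as printed, for all $\alpha\in(0,1)$ at once. Each case takes three short steps, and neither depends on the other.

The case $\lambda=2$ keeps the central idea of PS, which is to make the better arm barely better and much noisier. Treatment effects of order $N^{-1/2}$ appear earlier in Hirano and Porter (2009). The case $\lambda=-1$ uses the bias of cell-mean estimators with many cells, a phenomenon studied for unadjusted cell means by Zeng, Balakrishnan, Han, and Kennedy (2024). The symmetrization inequality and the monotone coupling of binomials used below are textbook devices. I am not aware of an earlier proof of the theorem by symmetry.

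Section 2 fixes notation, Section 3 presents the results, and Section 4 concludes. Appendix A gives the entire proof of the theorem. Appendix B proves supplementary results, which that proof does not use.

## 2 Setup

### 2.1 Assumptions

The data are $N$ independent copies of $(D,X,Y)$. Here $D\in\{0,1\}$ is the treatment, $X\in\mathcal X$ is a covariate, and $Y=DY(1)+(1-D)Y(0)$. All covariates in this note have finite support $\mathcal X$. Write
$$\pi(x)=P(D=1\mid X=x),\qquad \tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x].$$
A policy $G\subseteq\mathcal X$ treats the units with $X\in G$ and has welfare
$$W_G=\mathbb E[Y(1)1\{X\in G\}+Y(0)1\{X\notin G\}].$$
Welfare is maximized by $G^*=\{x:\tau(x)\ge0\}$. The assumptions are those of PS.

**Assumption 2.1** (Unconfoundedness). $(Y(1),Y(0))\perp D\mid X$.

**Assumption 2.2** (Regularity). *There are constants $\kappa,M>0$ such that, almost surely, (1) $\kappa<\pi(X)<1-\kappa$; (2) $|Y|\le M/2$; and (3) $\tau(X)\ne0$.*

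### 2.2 Estimators and Lower Confidence Bands

Let $A_G=1\{D=1\{X\in G\}\}$ indicate that a unit received the treatment prescribed by $G$, and let $e_G(x)=P(A_G=1\mid X=x)$. In particular, $A_{\mathcal X}=D$. Under the assumptions, $W_G=\mathbb E[A_GY/e_G(X)]$. Define
$$\widehat\mu_G(x)=\frac{\sum_{i:X_i=x}A_{Gi}Y_i}{1+\sum_{i:X_i=x}A_{Gi}},\qquad \widehat W_G=\frac1N\sum_{i=1}^N\widehat\mu_G(X_i),\tag{1}$$
$$\widehat\psi_{Gi}=\widehat\mu_G(X_i)+\frac{A_{Gi}\,(Y_i-\widehat\mu_G(X_i))}{e_G(X_i)},\qquad \widehat\sigma_G^2=\frac1N\sum_{i=1}^N(\widehat\psi_{Gi}-\widehat W_G)^2.\tag{2}$$
These are the cell-mean estimators of PS (Section A.2), written for any finite support. As there, one is added to each denominator, and the variance estimator uses the known propensity score.

Let $z=z_{1-\alpha}$ be the $(1-\alpha)$ standard normal quantile. The quantities to be compared are
$$MSE(\widehat W_G)=\mathbb E[(\widehat W_G-W_{G^*})^2],\qquad LCB_G=\widehat W_G-N^{-1/2}z\,\widehat\sigma_G,$$
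for the oracle choice $G=G^*$ and for $G=\mathcal X$.

## 3 Theoretical Results

### 3.1 First-Order Dominance

Consider two classes of data-generating processes (DGPs). As in PS, each is indexed by a number $\epsilon\in(0,1)$ that shrinks with $N$.

**Doubling design.** Let $X,D,U$ be independent, where $X$ and $D$ are Bernoulli$(1/2)$ and $U\in\{-1,1\}$ has mean $\epsilon$. Set
$$Y(1)=XU,\qquad Y(0)=2XU-(1-X).\tag{3}$$
Then $\tau(0)=1$ and $\tau(1)=-\epsilon$, so $G^*=\{0\}$.

**Reflection design.** Let $X$ be uniform on $\{\pm1,\dots,\pm r\}$. Let $s(x)$ be the sign of $x$, and let $\pi(x)=1/2+s(x)/4$. With $\xi$ uniform on $\{-1,1\}$ and independent of $(X,D)$, set
$$Y(1)=s(X)+\xi-\epsilon,\qquad Y(0)=s(X)+\xi+\epsilon.\tag{4}$$
Then $\tau\equiv-2\epsilon$, so $G^*=\emptyset$.

Both designs satisfy Assumptions 2.1 and 2.2 with $\kappa=1/5$ and $M=6$.

**Theorem 1** (First-order dominance). *Let $N\ge2$. Both mean squared errors are finite, and the inequalities*
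$$MSE(\widehat W_{\mathcal X})<MSE(\widehat W_{G^*}),\tag{5}$$
$$\mathbb E[LCB_{\mathcal X}-LCB_{G^*}]>CN^{-1/2}\tag{6}$$
*hold in each of the following cases.*

1. *In the doubling design, for $\alpha\in(0,1/2)$ and $0<\epsilon\le\min(1/4,\,z/16)\,N^{-1/2}$, with $C=z/40$.*
2. *In the reflection design with $r=\lceil\sqrt N\rceil$ and $0<\epsilon\le N^{-1/2}/20$, for every $\alpha\in(0,1)$, with $C=1/10$.*

Theorem 1 of PS asserts that some class of DGPs obeying Assumptions 2.1 and 2.2 satisfies (5) and (6) for all large $N$ and any $\alpha\in(0,1)$. Part 2 proves this, with a class, a constant, and a sample size cutoff that do not depend on $\alpha$.

Part 1 proves it at every confidence level above 50%, with two cells and efficient estimators, through the mechanism that PS identified. The single sequence $\epsilon=1/N$ meets its condition for each $\alpha<1/2$ once $N$ is large.

### 3.2 Other Designs with a Discrete Covariate

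The next result supplements Theorem 1 by describing the comparison without symmetry. Let $\mu_G(x)=\mathbb E[Y\mid A_G=1,X=x]$. Let $\psi_{Gi}$ be the score in (2) with $\mu_G$ in place of $\widehat\mu_G$. It has mean $W_G$, and its variance
$$\sigma_G^2=\operatorname{Var}(\mu_G(X))+\mathbb E\big[\operatorname{Var}(Y\mid A_G=1,X)/e_G(X)\big]\tag{7}$$
is the efficiency bound for $W_G$ (Hahn, 1998). Put $h_G=\sqrt N(W_{G^*}-W_G)\ge0$.

**Proposition 1** (Expansion). *Suppose Assumptions 2.1 and 2.2 hold and $\mathcal X$ has $J$ points. For every policy $G$,*
$$\Big\|\widehat W_G-\frac1N\sum_i\psi_{Gi}\Big\|_{L^2}\le\frac{MJ}{\kappa N},\qquad \mathbb E|\widehat\sigma_G-\sigma_G|=O(J/\sqrt N).\tag{8}$$
*Consequently,*
$$\big(N\cdot MSE(\widehat W_G)\big)^{1/2}=(\sigma_G^2+h_G^2)^{1/2}+O(J/\sqrt N),\tag{9}$$
$$\sqrt N\,\mathbb E[LCB_G-LCB_{G^*}]=z(\sigma_{G^*}-\sigma_G)-h_G+O(J/\sqrt N).\tag{10}$$
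*The implied constants depend only on $(M,\kappa,\alpha)$.*

**Corollary 1.** *Fix $M$, $\kappa$, and $\alpha$.*

1. *In the original DGPs of PS, recalled in Appendix B.2, the following holds for all large $N$. Inequality (5) holds if $\epsilon\le N^{-1/2}$. Inequality (6) holds with $C=z/6$ if $\alpha<1/2$ and $\epsilon\le zN^{-1/2}/4$.*
2. *Let $\alpha\ge1/2$ and $C>0$. Along any sequence of DGPs obeying Assumptions 2.1 and 2.2 with $J=o(\sqrt N)$, at least one of (5) and (6) fails for each large $N$.*

### 3.3 Implications

**Remark 1** (Efficiency and coverage). In the doubling design, $\sigma_{\mathcal X}^2=1-3\epsilon^2/4$ and $\sigma_{G^*}=2\sigma_{\mathcal X}$. The scores are bounded, so (8) and the Lindeberg theorem apply along any sequence of these designs. Both estimators are therefore asymptotically normal at their efficiency bounds, and both bands cover $W_{G^*}$ with asymptotic probability at least $1-\alpha$.

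**Remark 2** (Levels $\alpha\ge1/2$). Lemma A.4 of PS takes $0<\epsilon<zN^{-1/2}/4$ and $C=z/12$, so it requires $\alpha<1/2$. By Corollary 1(2), no binary-covariate design can remove this restriction. The number of cells in the reflection design has the smallest possible order.

Dominance in the reflection design comes from estimation bias of order $N^{-1/2}$, and I make no coverage claim there. Such bias is unavoidable for any estimators. At $\alpha=1/2$, inequality (6) reads $\mathbb E[\widehat W_{\mathcal X}-\widehat W_{G^*}]>CN^{-1/2}$, although $W_{\mathcal X}\le W_{G^*}$. Thus Part 2 completes the stated range of $\alpha$, while Part 1 is the case relevant to practice.

## 4 Conclusion

First-order dominance can be proved without approximating the risk of either estimator. A symmetry between the treatment arms turns both comparisons into exact identities, and crude moment bounds determine their signs at every $N\ge2$. The separate result of PS on higher-order dominance under the margin assumption is not revisited here.

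## A Proofs

Section A.1 derives two identities, and Sections A.2 and A.3 apply them. Throughout, write
$$T=\widehat W_{\mathcal X},\qquad S=\widehat\sigma_{\mathcal X},\qquad w=W_{\mathcal X},\qquad A=A_{G^*}.$$
All statistics in (1)–(2) are bounded, so all expectations below, including both mean squared errors, are finite.

### A.1 Auxiliary Statement

**Lemma A.1** (Symmetry). *Suppose that, for a real number $\lambda$ and a bijection $\varphi$ of $\mathcal X$,*
$$(X,A,AY)\overset{d}{=}(\varphi(X),D,\lambda DY).$$
*Then*
$$MSE(\widehat W_{G^*})-MSE(\widehat W_{\mathcal X})=(\lambda^2-1)\,\mathbb E[T^2]-2\lambda(\lambda-1)\,w\,\mathbb E[T],\tag{A.1}$$
$$\mathbb E[LCB_{\mathcal X}-LCB_{G^*}]=(1-\lambda)\,\mathbb E[T]+(|\lambda|-1)\,zN^{-1/2}\,\mathbb E[S].\tag{A.2}$$

*Proof.* The quantities $W_G$, $\widehat W_G$, and $\widehat\sigma_G$ are computed from the law and the sample of $(X,A_G,A_GY)$, by the same formulas for every $G$. Relabeling the values of $X$ changes none of them. Multiplying the last coordinate by $\lambda$ multiplies them by $\lambda$, $\lambda$, and $|\lambda|$, respectively. Hence
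$$W_{G^*}=\lambda w,\qquad(\widehat W_{G^*},\widehat\sigma_{G^*})\overset d=(\lambda T,|\lambda|S).$$
This gives (A.2). Expanding $(\lambda T-\lambda w)^2-(T-\lambda w)^2$ gives (A.1). ∎

### A.2 Proof of Theorem 1(1)

**Step 1 (Symmetry).** Like $D$, the indicator $A=X(1-D)+(1-X)D$ is a fair coin independent of $(X,U)$. By (3), $DY=DXU$ and $AY=2AXU$. Lemma A.1 therefore applies with $\lambda=2$, $\varphi$ the identity, and $w=\epsilon/2$.

**Step 2 (Mean squared error).** Let $n=\sum_iX_iD_i$ and $\widehat p=N^{-1}\sum_iX_i$. Then
$$T=\frac{\widehat p}{n+1}\sum_iX_iD_iU_i.$$
Condition on all $(X_i,D_i)$, and use $U_i^2=1$ and $\mathbb E[U_iU_j]=\epsilon^2\ge0$ for $i\ne j$. This yields
$$\mathbb E[T]=\epsilon\,\mathbb E\Big[\frac{\widehat p\,n}{n+1}\Big]\le\frac\epsilon2,\qquad \mathbb E[T^2]\ge\mathbb E\Big[\frac{\widehat p^{\,2}\,n}{(n+1)^2}\Big]\ge\frac{\mathbb E[n]}{4N^2}=\frac1{16N}.$$
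The last inequality holds because $\widehat p\ge n/N\ge(n+1)/(2N)$ whenever $n\ge1$. Since $\epsilon^2\le1/(16N)$, identity (A.1) gives
$$MSE(\widehat W_{G^*})-MSE(\widehat W_{\mathcal X})=3\,\mathbb E[T^2]-2\epsilon\,\mathbb E[T]\ge\frac3{16N}-\epsilon^2\ge\frac1{8N}.$$

**Step 3 (Confidence bands).** Write $\widehat\psi_i=\widehat\psi_{\mathcal Xi}$. By the Cauchy–Schwarz inequality, $S\ge N^{-1}\sum_i|\widehat\psi_i-T|$. The terms of this sum are identically distributed, so the triangle inequality gives
$$\mathbb E[S]\ge\tfrac12\,\mathbb E\big[|\widehat\psi_1-T|+|\widehat\psi_2-T|\big]\ge\tfrac12\,\mathbb E|\widehat\psi_1-\widehat\psi_2|.$$
The event $X_1D_1=X_2D_2=1$ has probability $1/16$ and is independent of $(U_1,U_2)$. On this event, $\widehat\psi_1-\widehat\psi_2=2(U_1-U_2)$. Hence
$$\mathbb E[S]\ge\frac{\mathbb E|U_1-U_2|}{16}=\frac{1-\epsilon^2}{16}.$$
Since $\epsilon^2\le1/32$ and $\mathbb E[T]\le\epsilon/2\le zN^{-1/2}/32$, identity (A.2) gives
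$$\sqrt N\,\mathbb E[LCB_{\mathcal X}-LCB_{G^*}]=z\,\mathbb E[S]-\sqrt N\,\mathbb E[T]\ge\frac{31z}{512}-\frac z{32}>\frac z{40}.\qquad\blacksquare$$

### A.3 Proof of Theorem 1(2)

**Step 1 (Symmetry).** Here $A=1-D$. Since $\pi(-x)=1-\pi(x)$, the substitution $(X,D,\xi)\mapsto(-X,1-D,-\xi)$ preserves the joint law. By (4), it carries $(X,A,AY)$ to $(-X,D,-DY)$. Lemma A.1 applies with $\lambda=-1$ and $w=-\epsilon$, and gives
$$MSE(\widehat W_{G^*})-MSE(\widehat W_{\mathcal X})=4\epsilon\,\mathbb E[T],\qquad \mathbb E[LCB_{\mathcal X}-LCB_{G^*}]=2\,\mathbb E[T].$$
Both claims follow, for every $\alpha$, once we show that $2\,\mathbb E[T]>N^{-1/2}/10$.

**Step 2 (Reduction to one cell).** By exchangeability, $\mathbb E[T]=\mathbb E[\widehat\mu_{\mathcal X}(X_1)]$. Let $K\ge1$ be the number of units with $X_i=X_1$. It is independent of $X_1$ and has mean $1+(N-1)/(2r)$.

Given the covariates, the number $n$ of treated units among these $K$ is Binomial$(K,\pi(X_1))$. Given the treatments as well, $\widehat\mu_{\mathcal X}(X_1)$ has mean $(s(X_1)-\epsilon)f(n)$, where $f(n)=n/(n+1)\in[0,1]$. Averaging over the sign of $X_1$ gives
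$$2\,\mathbb E[T]\ge\mathbb E[f(n_+)-f(n_-)]-2\epsilon,$$
where, given $K$, $n_+$ is Binomial$(K,3/4)$ and $n_-$ is Binomial$(K,1/4)$.

**Step 3 (Coupling).** Draw $K$ independent uniform variables on $[0,1]$. Let $n_+$ count those below $3/4$ and $n_-$ those below $1/4$. Then $n_-\le n_+\le K$ and $\mathbb E[n_+-n_-\mid K]=K/2$. For $1\le j\le K$,
$$f(j)-f(j-1)=\frac1{j(j+1)}\ge\frac1{K(K+1)}.$$
Summing these increments and applying Jensen's inequality,
$$\mathbb E[f(n_+)-f(n_-)]\ge\mathbb E\Big[\frac1{2(K+1)}\Big]\ge\frac1{4+(N-1)/r}>\frac1{5\sqrt N}.$$
Since $2\epsilon\le N^{-1/2}/10$, we obtain $2\,\mathbb E[T]>N^{-1/2}/10$. ∎

## B Auxiliary Theoretical Statements

### B.1 Proof of Proposition 1

Drop the subscript $G$ and put $B=M/2$.

**Step 1 (One cell).** Fix a cell $x$ containing $k$ units, of which $n$ have $A_i=1$. Write $e=e(x)$, $\mu=\mu(x)$, and $\delta=\widehat\mu(x)-\mu$. By (1),
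$$(n+1)\delta=\sum_{i:X_i=x}A_i(Y_i-\mu)-\mu.\tag{B.1}$$
Given $k$, the count $n$ is Binomial$(k,e)$. We have
$$\mathbb E[\delta^2\mid k,n]\le\frac{B^2}{n+1},\qquad \mathbb E\Big[\frac k{n+1}\,\Big|\,k\Big]=\frac{k\,(1-(1-e)^{k+1})}{(k+1)e}\le\frac1e.\tag{B.2}$$
The first bound follows from (B.1), since $\mu^2$ and the conditional variance of $Y$ are both at most $B^2$. The equality is classical (see Chao and Strawderman, 1972) and follows from $\binom kj/(j+1)=\binom{k+1}{j+1}/(k+1)$.

**Step 2 (Point estimate).** By (B.1), the cell contributes
$$\delta\Big(k-\frac{n+1}e\Big)-\frac\mu e$$
to $N\widehat W-\sum_i\psi_i$. By (B.2),
$$\mathbb E\Big[\delta^2\Big(k-\frac{n+1}e\Big)^2\,\Big|\,k\Big]\le B^2\,\mathbb E\Big[\frac{k^2}{n+1}-\frac{2k}e+\frac{n+1}{e^2}\,\Big|\,k\Big]\le\frac{B^2}{e^2}.$$
The contribution thus has $L^2$ norm at most $2B/e\le M/\kappa$. Summing over cells gives the first part of (8).

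**Step 3 (Standard error).** Let $V^2=N^{-1}\sum_i(\psi_i-W)^2$. The triangle inequality in $\mathbb R^N$ gives
$$|\widehat\sigma-V|\le\Big(\frac1N\sum_i(\widehat\psi_i-\psi_i)^2\Big)^{1/2}+|\widehat W-W|.$$
Within a cell, $|\widehat\psi_i-\psi_i|=|\delta(1-A_i/e)|\le|\delta|/\kappa$, and $\mathbb E[k\delta^2]\le B^2/\kappa$ by (B.2). So the first term has mean at most $B(J/(\kappa^3N))^{1/2}$.

Put $L=2M/\kappa$, so that $|\psi_i-W|\le L$. By Step 2, the second term has mean at most $L/\sqrt N+MJ/(\kappa N)$.

Finally, $\operatorname{Var}(V^2)\le L^2\sigma^2/N$. If $\sigma>0$, then
$$\mathbb E|V-\sigma|\le\mathbb E|V^2-\sigma^2|/\sigma\le L/\sqrt N.$$
If $\sigma=0$, then $V=0$ almost surely. This proves the second part of (8).

**Step 4 (Conclusion).** The average of the $\psi_{Gi}$ has mean $W_G$, and its mean squared error about $W_{G^*}$ is $(\sigma_G^2+h_G^2)/N$. Thus (9) and (10) follow from (8) and the triangle inequality. ∎

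### B.2 Proof of Corollary 1

**Part 1.** In the DGPs of PS (Section A.2), $X$ is binary and outcomes are bounded. The numbers $p=P(X=1)$, $\pi(0)$, and $\pi(1)$ lie in $(1/4,3/4)$, and $\epsilon\in(0,1/2)$. The conditional moments are as follows.

| | Mean | Variance |
|---|---|---|
| $Y(1)$ given $X=1$ | $1/2-\epsilon$ | $1$ |
| $Y(1)$ given $X=0$ | $1/2$ | $1$ |
| $Y(0)$ given $X=1$ | $1/2$ | $10$ |
| $Y(0)$ given $X=0$ | $0$ | arbitrary |

Hence $G^*=\{0\}$ and $h_{\mathcal X}=\sqrt N\epsilon p$. By (7),
$$\sigma_{\mathcal X}^2=\epsilon^2p(1-p)+\frac p{\pi(1)}+\frac{1-p}{\pi(0)}<9,\qquad \sigma_{G^*}^2=\frac{10p}{1-\pi(1)}+\frac{1-p}{\pi(0)}<36.$$
Therefore $\sigma_{G^*}^2-\sigma_{\mathcal X}^2>p(40/3-4-1/4)>9p$, and so $\sigma_{G^*}-\sigma_{\mathcal X}>p$.

If $\epsilon\le N^{-1/2}$, then $\sigma_{G^*}^2-\sigma_{\mathcal X}^2-h_{\mathcal X}^2>8p>2$, and (9) gives (5) for large $N$. If $z>0$ and $\epsilon\le zN^{-1/2}/4$, then the leading term of (10) exceeds $3zp/4>3z/16$. This gives (6) with $C=z/6$ for large $N$.

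**Part 2.** Here $z\le0$, and the remainders in (9) and (10) tend to zero. Suppose (6) holds at a sufficiently large $N$. Since $h_{\mathcal X}\ge0$, expansion (10) implies $z(\sigma_{G^*}-\sigma_{\mathcal X})>C/2$. This is impossible if $z=0$. If $z<0$, it gives $\sigma_{\mathcal X}-\sigma_{G^*}>C/(2|z|)$, and then (9) shows that (5) fails. ∎
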